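# Second-Order Efficiency of Distributed Stochastic Optimization over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged stochastic push-pull method ($\mathcal S$-$\mathcal{AB}$) has the same limiting covariance as the centralized estimator, so its limit law cannot tell one network from another. This paper determines the cost of the network exactly. The cost is measured by the deficiency, the number of iterations by which an agent lags behind the centralized estimator. For smooth and strongly convex losses, we first find the smallest deficiency attainable by any algorithm, at each agent of every strongly connected digraph and under arbitrary dependence between agents. For independent and equally noisy agents, its network average is the mean distance of the graph, whereas the lag of averaged $\mathcal S$-$\mathcal{AB}$ is unbounded. We then give a push-pull method with four vectors per broadcast whose average deficiency is at most twice the mean distance. Finally, we prove that no algorithm improves this factor two on all networks, even if its bandwidth is a small power of the number of agents.

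## I. Introduction

In distributed stochastic optimization, agents that observe separate data streams minimize the average of their expected losses by exchanging messages with neighbors. The benchmark is a central unit that sees every sample as soon as it is drawn. A basic question is how much accuracy is lost by replacing that unit with a network.

For directed networks, Xin and Khan [2] and Pu et al. [3] introduced the $\mathcal{AB}$/push-pull method. It needs only two spanning trees with a common root, one to collect gradients and one to spread decisions. Xin et al. [4] studied the stochastic version $\mathcal S$-$\mathcal{AB}$. Liang et al. [5] proved its linear speedup on static digraphs, and Wang et al. [6] showed that the speedup can fail on time-varying ones. You and Pu [7] run push-pull directly on two trees.

Zhao and Liu [1] proved that Polyak–Ruppert averaged $\mathcal S$-$\mathcal{AB}$ is asymptotically normal at every agent, with the centralized covariance. Related efficiency results and Gaussian approximations appear in [8]–[10]. The network is absent from these limits. Its effect has mostly been studied through transient times and complexity bounds, which are sharp at best up to constant or logarithmic factors [11]–[13].

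The closest work to ours is that of Biau et al. [14]. They compute the second-order term of one algorithm, running consensus, for estimating a mean. In the units used below it is $\sum_{l\ge2}(1-\lambda_l^2)^{-1}\ge n-1$, where $n$ is the number of agents and $\lambda_l$ are the eigenvalues of a symmetric weight matrix. We ask for the best second-order term over all algorithms and for general losses, expressed as a deficiency in the sense of Hodges and Lehmann [15]. The contributions are the following.

- **The optimal deficiency of every network.** Theorem 1 gives a formula for it at each agent, with matching lower and upper bounds. The agents may be dependent, so the covariance need not have the separable structure used for inference in [1]. For independent agents, the formula is the variance-weighted mean distance to the agent. Iterate averaging, and hence averaged $\mathcal S$-$\mathcal{AB}$, lags by an unbounded amount.

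- **A push-pull method within a factor two.** Theorem 2 computes the deficiency of a method with four vectors per broadcast. For independent and equally noisy agents, its network average is at most twice the optimum. The expansion holds after $\mathcal O(D\log n)$ iterations, where $D$ is the diameter, and its remainder does not involve $n$.

- **The factor two is optimal.** For each $\varepsilon>0$, Theorem 3 gives networks on which every algorithm with $n^{c(\varepsilon)}$ bits per broadcast loses a factor $2-\varepsilon$. Collecting at one root and spreading from it is therefore worst-case optimal, including the constant. Earlier lower bounds for aggregation exploit narrow cuts, noisy links or an unknown topology [17], [18]. Here the topology is known and any single agent can be served at full speed. The obstruction is that they cannot all be served at once.

Section II states the model and the method. Section III contains the three theorems, and Section IV evaluates them on examples. Two technical lemmas are proved in the appendices.

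We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Unless stated otherwise, $C$ and the constants in $\mathcal O(\cdot)$ depend only on the dimension $d$ and on $\mu,L,U$ in Assumption 1.

## II. Problem Formulation and the Corrected Push-Pull Method

Consider the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{j=1}^n f_j(x),\qquad f_j(x)=\mathbb E[g_j(x;\zeta_j)],\tag{1}$$

where $n\ge2$ and each $\zeta_j$ is a Euclidean random vector. The samples $\boldsymbol\zeta_t=(\zeta_{1,t},\dots,\zeta_{n,t})$, $t\ge1$, are independent copies of $(\zeta_1,\dots,\zeta_n)$. The components of $\boldsymbol\zeta_t$ may be dependent.

Let $x^*$ be the minimizer, $\mathbf H=\nabla^2f(x^*)$, and

$$\epsilon_j=\nabla g_j(x^*;\zeta_j)-\nabla f_j(x^*),\quad \psi_j=-\tfrac1n\mathbf H^{-1}\epsilon_j,\quad \Psi=\sum_j\psi_j,\quad V=\mathbb E\|\Psi\|^2.$$

An additional index $t$ denotes the value at $\boldsymbol\zeta_t$. The number $V$ is the trace of the limiting covariance in [1].

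**Assumption 1 (objective function).**

(i) Each $g_j(\cdot;\zeta_j)$ has an $L$-Lipschitz Hessian with $\mu\mathbf I\preceq\nabla^2g_j\preceq L\mathbf I$, where $\mu>0$.

(ii) $\|\epsilon_j\|_4\le U$ for all $j$, and $V>0$.

Condition (i) is stronger than that of [1], where only $f$ is strongly convex. It covers ridge regression and regularized logistic regression with bounded features. We measure the noise by

$$\sigma=\max_{c\in[-1,1]^n}\Big\|\frac1n\sum_jc_j\epsilon_j\Big\|_4\le U.$$

For independent agents with variances bounded below, both $\sigma^2$ and $V$ are of order $1/n$.

**Assumption 2 (network).** The digraph is strongly connected. In iteration $k$, agent $i$ receives the messages broadcast by its in-neighbors in iteration $k-1$, observes $\zeta_{i,k}$, outputs an estimate $x_{i,k}$ and broadcasts one message.

Estimates and messages may be arbitrary measurable functions of the agent's history, the network, and a shared random seed independent of the samples. Let $\rho(j,i)$ be the distance from $j$ to $i$. The diameter is $D$, and the mean distance is $\bar\rho=n^{-2}\sum_{i,j}\rho(j,i)$.

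An algorithm has *bandwidth* $R$ on a given problem if one of the following holds.

- (a) In all sufficiently late iterations, each broadcast is a word of a prefix-free binary code and has expected length at most $R$.
- (b) Each broadcast consists of at most $R$ real numbers which, for every seed, are affine in the samples.

Put $F_{j,k}=k^{-1}\sum_{t\le k}g_j(\cdot;\zeta_{j,t})$. The centralized estimator $\hat x_k$ minimizes $F_k=n^{-1}\sum_jF_{j,k}$. Define the *tracking deficiency* and the *risk deficiency* of agent $i$ by

$$\mathcal D_i(k)=\frac{k^2}{V}\,\mathbb E\|x_{i,k}-\hat x_k\|^2,\qquad
\mathcal E_i(k)=\frac{k^2}{V}\Big(\mathbb E\|x_{i,k}-x^*\|^2-\mathbb E\|\hat x_k-x^*\|^2\Big).$$

Both are measured in iterations: by Lemma 1 below, both tend to $r$ for the estimator $\hat x_{k-r}$. The limit of $\mathcal E_i(k)$ is the Hodges–Lehmann deficiency.

Our method uses two trees as in [7], pipelined aggregation as in [16], and the classical one-step Newton correction [20].

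> **Algorithm 1: Corrected push-pull.**
>
> **Require:** a root $o$, a tree of shortest paths into $o$, a tree of shortest paths out of $o$, and a common point $z_0$. Set $T=2D$ and $z_k=v_k=z_0$ for $k\le4T$. The root stores a $d\times d$ matrix, initially $\mu\mathbf I$.
>
> **For** $k>4T$ **do**
>
> 1. **Push.** In iteration $k-\rho(j,o)$, agent $j$ computes and broadcasts
> $$y_j^{k}=\tfrac1n\nabla F_{j,k-\rho(j,o)}(z_{k-T})+\sum_{c}y_c^{k},$$
> where $c$ ranges over its children in the first tree. It forms and broadcasts $h_j^k$ in the same way, with column $1+(k\bmod d)$ of the Hessian in place of the gradient.
>
> 2. **Root update.** In iteration $k$, the root overwrites that column of its matrix with $h_o^k$. Let $\tilde{\mathbf H}_k$ be the Frobenius projection of this matrix onto the symmetric matrices between $\mu\mathbf I$ and $L\mathbf I$. Set
> $$z_k=z_{k-T}-L^{-1}y_o^k,\qquad v_k=z_{k-T}-\tilde{\mathbf H}_k^{-1}y_o^k.$$
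>
> 3. **Pull.** The pair $(z_k,v_k)$ is relayed along the second tree. Agent $i$ outputs $x_{i,k+\rho(o,i)}=v_k$.

Agent $j$ has $z_{k-T}$ when it needs it, because $\rho(o,j)+\rho(j,o)\le T$. Each broadcast contains at most four vectors. Unlike $\mathcal S$-$\mathcal{AB}$, the method revisits stored local samples, since our aim is to isolate the cost of communication. For quadratic losses, $F_{j,k}$ can be maintained recursively and no samples are stored.

## III. The Optimal Deficiency and the Effect of Bandwidth

We begin with the effect of delays on the centralized estimator. For nonnegative integer delays $\tau=(\tau_1,\dots,\tau_n)$, let $\hat x_k^\tau$ minimize $F_k^\tau=n^{-1}\sum_jF_{j,k-\tau_j}$, and put

$$\delta(\tau)=\frac1V\sum_{r\ge0}\mathbb E\Big\|\sum_{j:\tau_j>r}\psi_j\Big\|^2.$$

For independent agents, $\delta(\tau)=\sum_j\pi_j\tau_j$, where $\pi_j=\mathbb E\|\psi_j\|^2/V$ is agent $j$'s share of the variance. We call such agents *equally noisy* if $\pi_j=1/n$ for all $j$.

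**Lemma 1.** *Suppose that Assumption 1 holds, $T\ge1$, $\max_j\tau_j\le T$ and $k\ge2T$.*

*(i) We have*

$$\|\hat x_k^\tau-x^*\|_4\le\frac{C\sigma}{\sqrt k},\qquad
\|\hat x_k^\tau-\hat x_k\|_4\le\frac{C\sigma\sqrt T}{k},\qquad
\Big\|\hat x_k-x^*-\frac1k\sum_{t\le k}\Psi_t\Big\|_2\le\frac{C\sigma}k.$$

*(ii) We have*

$$\Big\|k(\hat x_k-\hat x_k^\tau)-\sum_j\sum_{0\le r<\tau_j}\psi_{j,k-r}\Big\|_2\le\frac{C\sigma T}{\sqrt k}.$$

*(iii) If an estimator $x$ satisfies $\|x-\hat x_k^\tau\|_2=\mathcal O(\sigma T^{3/2}k^{-2})$, then both of its deficiencies equal $\delta(\tau)+\mathcal O(\sigma^2V^{-1}T^{3/2}k^{-1/2})$.*

The proof is in Appendix A. Now fix an agent $i$ and define

$$m_r=\mathbb E\big[\Psi\,\big|\,\zeta_j:\rho(j,i)\le r\big],\qquad
\delta_i^*=\frac1V\sum_{r=0}^{D-1}\mathbb E\|\Psi-m_r\|^2.\tag{2}$$

The $r$-th term of $\delta_i^*$ is the fraction of the variance left unexplained by the agents within distance $r$ of $i$. Remainders will be expressed through

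$$\eta_k=\frac{\sigma^2}{V}\,D\sqrt{D/k}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Every algorithm satisfies $\mathcal D_i(k)\ge\delta_i^*-C\eta_k$ for $k\ge2D$.*

*(ii) Suppose that an algorithm is first-order efficient, in the sense that $\mathcal D_i(k)=o(k)$. Let $\bar x_k$ be the centralized estimator obtained by averaging $x_{i,k}$ over the seed and over all orderings of $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k$. Then $\bar x_k$ has the same bias as $x_{i,k}$, and*

$$\liminf_{k\to\infty}\frac{k^2}V\Big(\mathbb E\|x_{i,k}-x^*\|^2-\mathbb E\|\bar x_k-x^*\|^2\Big)\ge\delta_i^*.$$

*(iii) One algorithm, which does not use the law of the samples, has $\mathcal D_i(k)\to\delta_i^*$ and $\mathcal E_i(k)\to\delta_i^*$ at every agent.*

*(iv) For independent agents,*

$$\delta_i^*=\sum_j\pi_j\,\rho(j,i),$$

*and both deficiencies can be made $\delta_i^*+\mathcal O(\eta_k)$ for $k\ge2D$. If the agents are also equally noisy, then $n^{-1}\sum_i\delta_i^*=\bar\rho$.*

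*Proof.* **Step 1: part (i).** Let $\mathcal I$ be the $\sigma$-field generated by the seed and the samples $\zeta_{j,t}$ with $t\le k-\rho(j,i)$. Both $x_{i,k}$ and $\hat x_{k-D}$ are $\mathcal I$-measurable. Lemma 1(ii), with all delays equal to $D$, gives

$$k(\hat x_k-\hat x_{k-D})=\sum_{r<D}\Psi_{k-r}+e,\qquad\|e\|_2\le C\sigma D/\sqrt k.\tag{3}$$

By independence over time, the squared $L^2$ distance from this sum to the $\mathcal I$-measurable vectors is $V\delta_i^*$. Hence

$$k\|x_{i,k}-\hat x_k\|_2\ge\sqrt{V\delta_i^*}-C\sigma D/\sqrt k.$$

Since $V\delta_i^*\le C\sigma^2D$, part (i) follows.

**Step 2: part (ii).** We use Hájek projections [20]. The estimator $\bar x_k$ is the conditional expectation of $x_{i,k}$ given the unordered samples. The biases therefore agree, and the difference of the risks is $\mathbb E\|x_{i,k}-\bar x_k\|^2$.

Define the following functions of one sample:

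$$\phi_t(\boldsymbol\zeta)=\mathbb E[x_{i,k}\mid\boldsymbol\zeta_t=\boldsymbol\zeta]-\mathbb Ex_{i,k},\qquad\bar\phi=\frac1k\sum_{t\le k}\phi_t.$$

The projection of $x_{i,k}-\bar x_k$ onto the centered functions of $\boldsymbol\zeta_t$ is $(\phi_t-\bar\phi)(\boldsymbol\zeta_t)$, and these spaces are orthogonal for different $t$. Moreover, $\phi_{k-r}$ depends only on the components with $\rho(j,i)\le r$. Thus

$$\mathbb E\|x_{i,k}-\bar x_k\|^2\ge\sum_{r<D}\big\|\bar\phi-\mathbb E[\bar\phi\mid\zeta_j:\rho(j,i)\le r]\big\|_2^2.\tag{4}$$

First-order efficiency and Lemma 1(i) give $\sum_t\|\phi_t-\Psi/k\|_2^2=o(1/k)$. By the Cauchy–Schwarz inequality, $k\bar\phi\to\Psi$ in $L^2$. Substituting this into (4) proves (ii).

**Step 3: part (iii).** Let the agents forward all samples, and put $k'=k-D$ and $k_0=\lfloor\sqrt k\rfloor$. Agent $i$ knows $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{k'}$ completely and the later samples in part. We use the incomplete samples through an augmentation term, as in the theory of missing data [21].

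For $t\le k_0$, form the responses

$$\hat\Psi_t=-\big[\nabla^2F_{k_0}(\hat x_{k_0})\big]^{-1}\frac1n\sum_j\nabla g_j(\hat x_{k_0};\zeta_{j,t}).$$

They satisfy

$$\|\hat\Psi_t-\Psi_t\|\le C\|\hat x_{k_0}-x^*\|+C\|\nabla^2F_{k_0}(\hat x_{k_0})-\mathbf H\|\,\|\Psi_t\|.$$

The $L^4$ norm of $\max_{t\le k_0}\|\Psi_t\|$ is at most $Ck_0^{1/4}$. Lemma 1(i) and (11) in Appendix A then show that $\max_{t\le k_0}\|\hat\Psi_t-\Psi_t\|\to0$ in $L^2$.

Let $\hat m_r$ be the $\lceil\sqrt{k_0}\rceil$-nearest-neighbor regression of these responses on the components with $\rho(j,i)\le r$, with randomized tie breaking. Stone's theorem [22] states that, for i.i.d. Euclidean covariates and square-integrable responses, this estimate converges to the regression function in mean square at an independent test point. Apply it to the exact responses $\Psi_t$. Since the estimate is an average of responses, replacing $\Psi_t$ by $\hat\Psi_t$ changes it by at most the maximum above. Hence $\hat m_r\to m_r$ in mean square.

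Let $\bar m_r$ be the average of $\hat m_r(\boldsymbol\zeta_t)$ over $k_0<t\le k'$. Agent $i$ outputs

$$x_{i,k}=\hat x_{k'}+\frac{Q}{k},\qquad Q=\sum_{r<D}\big(\hat m_r(\boldsymbol\zeta_{k-r})-\bar m_r\big).$$

Let $\nu_r$ be the integral of $\hat m_r$ against the law of a sample. Then $\nu_r\to0$ in $L^2$. Conditioning on $\hat m_r$ and using independence of the later samples gives

$$\bar m_r-\nu_r=\frac1{k'-k_0}\sum_{k_0<t\le k'}m_r(\boldsymbol\zeta_t)+o(k^{-1/2})\quad\text{in }L^2.\tag{5}$$

Consequently $Q=\sum_rm_r(\boldsymbol\zeta_{k-r})+o(1)$ in $L^2$, and (3) yields $\mathcal D_i(k)\to\delta_i^*$.

Given the seed and the first $k'$ samples, $Q$ has mean $-\sum_r(\bar m_r-\nu_r)$. By (5) and Lemma 1(i),

$$k\,\mathbb E\langle Q,\hat x_{k'}-x^*\rangle\to-\sum_r\mathbb E\langle m_r,\Psi\rangle=-\sum_r\|m_r\|_2^2.$$

The risk deficiency of $\hat x_{k'}$ tends to $D$ by Lemma 1(iii). Therefore

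$$V\mathcal E_i(k)\to DV+\sum_r\|m_r\|_2^2-2\sum_r\|m_r\|_2^2=V\delta_i^*.$$

**Step 4: part (iv).** Under independence, $\Psi-m_r=\sum_{j:\rho(j,i)>r}\psi_j$. Hence $\delta_i^*=\delta(\tau)$ for $\tau_j=\rho(j,i)$. Agent $i$ can compute $\hat x_k^\tau$ from the forwarded samples, and Lemma 1(iii) applies. ∎

Part (ii) compares estimators with equal bias because a small shrinkage can change the $k^{-2}$ term of the risk at a given problem, even without a network. The argument of Step 1 also shows what iterate averaging loses.

**Corollary 1.** *Suppose that Assumption 1 holds. Let $x_{i,k}=k^{-1}\sum_{t\le k}x'_t$, where $x'_t$ depends only on the seed and the first $t$ samples, and $x'_t\to x^*$ in $L^2$. Then $\mathcal D_i(k)\to\infty$.*

*Proof.* For fixed $r$, we have $kx_{i,k}=\sum_{t\le k-r}x'_t+rx^*+o(1)$ in $L^2$. The main part of this expression and $\hat x_{k-r}$ are jointly independent of the last $r$ samples. Lemma 1(ii) gives $\liminf_k\mathcal D_i(k)\ge r$, and $r$ is arbitrary. ∎

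The corollary applies to averaged $\mathcal S$-$\mathcal{AB}$. Under the assumptions of [1], with step-sizes of order $t^{-\alpha}$ and $1/2<\alpha<1$, its iterates have mean square error at most a constant times $t^{-\alpha}$ [1, Lemma 2 and Theorem 1].

The algorithm in Theorem 1 uses messages that grow with the network. We turn next to Algorithm 1.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\tau^i_j=\rho(j,o)+\rho(o,i)$.*

*(i) For $k\ge CD\log(2D+D\|z_0-x^*\|/\sigma)$, Algorithm 1 satisfies*

$$\mathcal D_i(k)=\delta(\tau^i)+\mathcal O(\eta_k),\qquad\mathcal E_i(k)=\delta(\tau^i)+\mathcal O(\eta_k).$$

*(ii) For independent and equally noisy agents, some root satisfies $n^{-1}\sum_i\delta(\tau^i)\le2\bar\rho$.*

*(iii) For each $0<\theta\le1/n$, a rounded version of Algorithm 1 has bandwidth $C\log(n/\theta)$ bits and satisfies*

$$\limsup_{k\to\infty}\sqrt{\mathcal D_i(k)}\le\sqrt{\delta(\tau^i)}+Cn\theta/\sqrt V.$$

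*Proof.* Put $\tau_j=\rho(j,o)$, $\tilde F_k=F_k^\tau$ and $\tilde x_k=\hat x_k^\tau$. Summing along the first tree gives $y_o^k=\nabla\tilde F_k(z_{k-T})$. Also, $\tilde x_{k-s}=\hat x_k^{\tau+s}$, where $s$ is added to every delay.

**Step 1: tracking.** A gradient step of length $1/L$ contracts the distance to $\tilde x_k$ by the factor $q=1-\mu/L$. By Lemma 1(i), the errors $e_k=\|z_k-\tilde x_k\|_4$ satisfy

$$e_k\le q\big(e_{k-T}+C\sigma\sqrt T/k\big),\qquad k>4T.$$

For $3T<k\le4T$, we have $e_k\le\|z_0-x^*\|+C\sigma$. Unroll the recursion, using $(k-mT)^{-1}\le(1+m)/k$ whenever $k-mT\ge T$. This gives

$$e_k\le C\sigma\sqrt T/k+q^{k/T-4}\big(\|z_0-x^*\|+C\sigma\big).$$

In the range of $k$ in (i), the first term dominates at all indices from $k/2$ onward. Applying Lemma 1(i) once more, we obtain

$$\|z_{k-s}-\tilde x_k\|_4\le C\sigma\sqrt T/k,\qquad0\le s\le T+d.\tag{6}$$

**Step 2: correction.** Write $y_o^k=\bar{\mathbf H}(z_{k-T}-\tilde x_k)$, where $\bar{\mathbf H}$ is the average of $\nabla^2\tilde F_k$ over the segment between these points.

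Each stored column comes from a matrix $\nabla^2\tilde F_{k-s}(z_{k-s-T})$ with $0\le s<d$. At a common argument, $\nabla^2\tilde F_{k-s}$ and $\nabla^2\tilde F_k$ differ by at most $C/k$. The projection in Algorithm 1 is nonexpansive and fixes $\bar{\mathbf H}$. So (6) and the Lipschitz property of the Hessians give $\|\tilde{\mathbf H}_k-\bar{\mathbf H}\|_4\le C\sqrt T/k$.

Since

$$v_k-\tilde x_k=\tilde{\mathbf H}_k^{-1}(\tilde{\mathbf H}_k-\bar{\mathbf H})(z_{k-T}-\tilde x_k),$$

we get $\|v_k-\tilde x_k\|_2\le C\sigma T/k^2$. At the index $k-\rho(o,i)$ this reads

$$\|x_{i,k}-\hat x_k^{\tau^i}\|_2\le C\sigma T/k^2.$$

Lemma 1(iii) proves (i). Under the conditions of (ii),

$$\frac1n\sum_i\delta(\tau^i)=\frac1n\sum_j\rho(j,o)+\frac1n\sum_i\rho(o,i).$$

The average of the right side over $o$ is $2\bar\rho$, which proves (ii).

**Step 3: rounding.** Round each entry of $y_j^k,h_j^k,z_k,v_k$ to the nearest point of $b+(\theta/k)\mathbb Z$. Here $b$ is the previous rounded value of the same entry, initially zero. For $h_j^k$, that value has index $k-d$. Transmit the resulting integer $J$ with a prefix-free code of length $\mathcal O(\log(2+|J|))$ [24]. In the pull phase, codewords are relayed unchanged.

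The rounding errors accumulated at the root are at most $Cn\theta/k$. They add $Cn\theta/k$ to the right side of (6). Step 2 then gives $\limsup_kk\|v_k-\tilde x_k\|_2\le Cn\theta$, which implies the bound on $\mathcal D_i$.

For large $k$, successive values of each entry differ by at most $Cn/k$ in $L^1$. For $z_k$ and $v_k$, this follows from the bounds just obtained, since $T\le2n$. A pushed sum changes for three reasons:

- Its argument moves by at most $Cn/k$ in $L^1$.
- New samples enter its empirical averages, which contributes $C/k$.
- Its rounding error changes by at most $Cn\theta/k$.

Thus $\mathbb E|J|\le Cn/\theta$, and Jensen's inequality bounds the expected length by $C\log(n/\theta)$. ∎

Passing through a root looks wasteful, since it can double the distance traveled. We now show that this loss cannot be avoided. The construction repeats the following block.

Let $N\ge4$ be a power of $4$. Take the Hadamard matrix of order $N$ given by a Kronecker power of $\mathbf 1\mathbf 1^\intercal-2\mathbf I_4$. Let $\mathcal X$ consist of its rows and their negatives. Every $a\in\mathcal X$ has entries of both signs, and the averages of $a$ and $aa^\intercal$ over $\mathcal X$ are $0$ and $\mathbf I$.

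A *block* has $N^2$ inputs, indexed by $(p,q)\in\{1,\dots,N\}^2$, and the following other nodes.

- For each $a\in\mathcal X$, a row relay hears the inputs with $a_p=1$.
- For each $b\in\mathcal X$, a column relay hears the inputs with $b_q=1$.
- For each $(a,b)\in\mathcal X^2$, a private relay hears the inputs with $a_p=b_q=-1$.
- For each $(a,b)\in\mathcal X^2$, an output hears the three corresponding relays.

Every input reaches every output in two steps. However, an output hears some inputs twice, and the overlap differs from output to output.

**Lemma 2.** *Let the inputs of a block hold independent random elements $Y_j$. Let $u_j=u_j(Y_j)$ be real and centered, with $\Gamma=\sum_j\mathbb Eu_j^2<\infty$. Suppose that each relay sends a function of the elements it hears, and let $M$ collect the messages of the $4N$ row and column relays. Let $\hat u_{ab}$ be the conditional expectation of $\sum_ju_j$ given the messages heard by output $(a,b)$. Then, with $u=(u_j)_j$,*

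$$\frac1{|\mathcal X|^2}\sum_{a,b}\mathbb E\hat u_{ab}^2\le\frac{15}{16}\,\Gamma+\frac12\sqrt{\Gamma\;\mathbb E\|\mathbb E[u\mid M]\|^2}.$$

The proof is in Appendix B. It sets $4N$ messages against $N^2$ orthogonal corrections, a counting idea from the work of Babai et al. [19] on simultaneous messages.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and arbitrarily large strongly connected networks with the following property. Take $d=1$ and $g_j(x;\zeta_j)=\frac12(x-\zeta_j)^2$, with independent standard normal $\zeta_j$. Then every algorithm of bandwidth $R\le n^c$ satisfies*

$$\liminf_{k\to\infty}\frac1n\sum_i\mathcal D_i(k)\ge(2-\varepsilon)\,\bar\rho.$$

*Proof.* Fix $\ell$ with $(15/16)^\ell\le\varepsilon/4$, and put $P=2\ell+2$. We will let $N\to\infty$.

**Step 1: the network.** For $0\le m\le\ell$, the nodes of level $m$ are the words

$$(c_1,\dots,c_m,j_{m+1},\dots,j_\ell),\qquad c_s\in\mathcal X^2,\quad j_s\in\{1,\dots,N\}^2.$$

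For each $m\ge1$ and each choice of all letters except the $m$-th, join the corresponding nodes of levels $m-1$ and $m$ by a block. The level-$0$ ancestors of a level-$m$ node are the words with the same last $\ell-m$ letters. In particular, the inputs of any block have disjoint sets of ancestors.

For each pair of a level-$0$ node and a level-$\ell$ node, add $N$ *terminals*, with colors $1,\dots,N$. Each is heard by the first node and hears the second. There are $n_1=4^\ell N^{4\ell+1}$ terminals and at most $4\ell(4N^2)^\ell$ other nodes. Hence $n_1/n\to1$, and $n\le N^{4\ell+2}$ for large $N$. Choose $c=1/(8\ell+4)$, so that $R\le\sqrt N$.

The network consists of $P$ layers arranged in a cycle. Terminals form layer $0$, level $m$ forms layer $2m+1$, and the relays lie between the levels. Distinct terminals are at distance exactly $P$, and all distances are at most $3P$. Thus $\bar\rho\to P$.

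**Step 2: independence in the last $2P$ iterations.** Fix a large $k$ and a color. Call a sample *free* if it is drawn in one of the iterations $k-2P+1,\dots,k$ by a terminal of another color. Condition on the $\sigma$-field $\mathcal A$ generated by the seed and all samples that are not free.

Give each node in layer $l$ the deadline $k-P+l$. A free sample needs $P$ iterations to reach another terminal. So the broadcasts of a terminal up to its deadline depend on no free samples except its own.

For $l\ge1$, let the *view* of a node consist of the broadcasts of its in-neighbors up to their deadlines. Given $\mathcal A$, the view determines the node's own broadcasts up to its deadline. By induction, the view of a level-$m$ node $w$ depends only on the free samples of the terminals heard by its level-$0$ ancestors.

Let $Z_w$ be the sum of those free samples. It is centered normal with a variance $s_m$ that depends only on the level, and

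$$s_m=N^2s_{m-1},\qquad s_\ell=2P(1-1/N)\,n_1.$$

Put $u_w=\mathbb E[Z_w\mid\mathcal A,\text{ view of }w]$. Let $\varphi_m\le1$ be the average of $\mathbb Eu_w^2/s_m$ over the nodes of level $m$.

Given $\mathcal A$, the views $Y_j$ of the inputs of a block are independent. For an output $w$, the conditional expectation of $Z_w$ given all these views is $\sum_ju_j$. By the tower property, $u_w$ is the variable $\hat u_{ab}$ of Lemma 2.

**Step 3: the loss at each level.** Consider a block between levels $m-1$ and $m$, and write $s=s_{m-1}$. Broadcasts made before iteration $k-2P+1$ are $\mathcal A$-measurable. We may therefore take $M$ to consist of at most $8NP$ broadcasts. We claim that

$$\mathbb E\|\mathbb E[u\mid\mathcal A,M]\|^2\le16\,sNPR.\tag{7}$$

For bandwidth of type (a), we use the standard entropy bound for sub-Gaussian vectors (cf. [23]). Work conditionally on $\mathcal A$. Jensen's inequality and independence give $\mathbb Ee^{\langle\lambda,u\rangle}\le e^{s\|\lambda\|^2/2}$. Suppose that a value of $M$ has probability $p>0$ and that $u$ has mean $\bar u$ given this value. Then

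$$p\,e^{\langle\lambda,\bar u\rangle}\le e^{s\|\lambda\|^2/2}.$$

Taking $\lambda=\bar u/s$ gives $\|\bar u\|^2\le2s\log(1/p)$. The left side of (7) is thus at most $2s$ times the conditional entropy of $M$, which is at most $8NPR$.

For bandwidth of type (b), the pair $(u,M)$ is conditionally Gaussian. The covariance of $\mathbb E[u\mid\mathcal A,M]$ is at most $s\mathbf I$ and has rank at most $8NPR$. This also gives (7).

Apply Lemma 2 conditionally on $\mathcal A$, use $\Gamma\le N^2s$, and take expectations. Averaging over the blocks yields

$$\varphi_m\le\tfrac{15}{16}\,\varphi_{m-1}+2\sqrt{PR/N}.$$

Hence

$$\varphi_\ell\le\varepsilon/4+32\sqrt P\,N^{-1/4}.\tag{8}$$

**Step 4: conclusion.** A terminal $i$ of the fixed color has no free samples. Given $\mathcal A$, its estimate $x_{i,k}$ is a function of the view of the level-$\ell$ node $w$ that it hears.

Here $V=1/n$, and $nk\hat x_k-Z_w$ is $\mathcal A$-measurable. Therefore $\mathcal D_i(k)\ge(s_\ell-\mathbb Eu_w^2)/n$. The terminals of each color are spread evenly over the level-$\ell$ nodes. Summing over colors gives

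$$\frac1n\sum_i\mathcal D_i(k)\ge2P\Big(\frac{n_1}n\Big)^2\Big(1-\frac1N\Big)\Big(1-\frac\varepsilon4-32\sqrt P\,N^{-1/4}\Big).\tag{9}$$

The right side tends to $(2-\varepsilon/2)P$, while $\bar\rho\to P$. This proves the theorem. ∎

The same bound holds for the risk deficiency whenever adding a constant to all samples adds that constant to the estimates. In that case $x_{i,k}-\hat x_k$ is independent of $\hat x_k$, so $\mathcal E_i(k)=\mathcal D_i(k)$.

On the problem of Theorem 3, Algorithm 1 has bandwidth $4$ of type (b). With $\theta=n^{-2}$, its rounded version has bandwidth $\mathcal O(\log n)$ of type (a), and the added deficiency vanishes along the networks above. The constant two is therefore sharp in both models. This is a worst-case statement over networks. We do not determine the limited-bandwidth optimum of each individual network.

## IV. Examples

The values below are exact evaluations, not simulations. We use the mean estimation problem of Theorem 3.

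Running consensus with a doubly stochastic matrix $\mathbf W$ outputs $k^{-1}\sum_{r<k}\mathbf W^r\boldsymbol\zeta_{k-r}$ [14]. Its average deficiency tends to $\sum_{r\ge0}\|\mathbf W^r-\mathbf 1\mathbf 1^\intercal/n\|^2$. Table I compares this value with Theorems 1 and 2. The ring uses weights $1/2$. The exponential graph has $n=2^m$ nodes and edges $i\to i+2^s\bmod n$ for $0\le s<m$.

**Table I. Limiting tracking deficiency, averaged over the agents.**

| Network | Optimum | Algorithm 1 | Running consensus | Averaged $\mathcal S$-$\mathcal{AB}$ |
|---|---|---|---|---|
| Directed ring | $(n-1)/2$ | $n-1$ | $(n^2-1)/3$ | $\infty$ |
| Exponential graph | $\frac12\log_2n$ | $\log_2n$ | at least $n-1$ | $\infty$ |

On the exponential graph with $1024$ agents, the network itself costs $5$ iterations. Algorithm 1 costs $10$, and running consensus costs at least $1023$.

Dependence between agents can change the order of the optimum. On the directed ring, let the $\zeta_j$ be jointly normal with unit variances and pairwise correlation $1/2$. Then $m$ of them leave a fraction $(n-m)/(n(m+1))$ of the variance of their total unexplained. Formula (2) gives

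$$\delta_i^*=\sum_{m=1}^{n-1}\frac{n-m}{n(m+1)}=\log n+\mathcal O(1).$$

For $n=1024$ this is about $5.5$ iterations, against $511.5$ for independent agents.

## Appendix A. Proof of Lemma 1

For independent centered random vectors, expanding the fourth power gives

$$\Big\|\sum_tX_t\Big\|_4^2\le\sqrt3\,\sum_t\|X_t\|_4^2.\tag{10}$$

Strong convexity gives $\|\hat x_k^\tau-x^*\|\le\mu^{-1}\|\nabla F_k^\tau(x^*)\|$. Applying (10) over time proves the first bound in (i).

By (10) and the Lipschitz property of the Hessians,

$$\Big\|\sup_x\|\nabla^2F_k(x)-\mathbf H\|\Big\|_4\le C/\sqrt k,\tag{11}$$

where $x$ ranges over the segment from $x^*$ to $\hat x_k$. Expanding $\nabla F_k(\hat x_k)=0$ along this segment proves the third bound in (i).

Next, write

$$G=\nabla F_k^\tau-\nabla F_k=\frac1n\sum_j\sum_{t\le k}c_{j,t}\nabla g_j(\cdot;\zeta_{j,t}),\qquad
c_{j,t}=\begin{cases}-1/k,&t>k-\tau_j,\\[2pt] \dfrac{\tau_j}{k(k-\tau_j)},&t\le k-\tau_j.\end{cases}$$

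For each $j$, we have $\sum_tc_{j,t}=0$ and $\sum_t|c_{j,t}|\le2T/k$. Hence $G$ is $(2LT/k)$-Lipschitz and $G(x^*)=n^{-1}\sum_{j,t}c_{j,t}\epsilon_{j,t}$. The positive coefficients are at most $2T/k^2$. By (10) and the bound on $\hat x_k-x^*$,

$$\Big\|G(\hat x_k)+\frac1{nk}\sum_j\sum_{r<\tau_j}\epsilon_{j,k-r}\Big\|_4\le\frac{C\sigma T}{k^{3/2}},\qquad
\|G(\hat x_k)\|_4\le\frac{C\sigma\sqrt T}k.\tag{12}$$

Put $\Delta=\hat x_k^\tau-\hat x_k$. Since $\nabla F_k^\tau(\hat x_k)=G(\hat x_k)$, strong convexity gives $\|\Delta\|\le\|G(\hat x_k)\|/\mu$. This proves the second bound in (i).

Let $\mathbf H_k=\nabla^2F_k(\hat x_k)$. Expanding $\nabla F_k(\hat x_k^\tau)+G(\hat x_k^\tau)=0$ at $\hat x_k$ gives

$$\|\mathbf H_k\Delta+G(\hat x_k)\|\le\frac{2LT}k\|\Delta\|+\frac L2\|\Delta\|^2.$$

Using $\sigma\le U$, we conclude that

$$\Delta=-\mathbf H_k^{-1}G(\hat x_k)+e,\qquad\|e\|_2\le C\sigma T^{3/2}/k^2.\tag{13}$$

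Combining (11), (12) and (13) proves (ii).

For the estimator $x$ in (iii), both (13) and (ii) remain valid with $x$ in place of $\hat x_k^\tau$. The double sum in (ii) has squared $L^2$ norm $V\delta(\tau)\le C\sigma^2T$. This gives the claim for the tracking deficiency.

The risk deficiency differs from the tracking deficiency by

$$\frac{2k^2}V\,\mathbb E\langle x-\hat x_k,\hat x_k-x^*\rangle.$$

Both $\hat x_k$ and $\mathbf H_k$ are symmetric functions of $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k$. By exchangeability,

$$\mathbb E\big\langle\mathbf H_k^{-1}\nabla g_j(\hat x_k;\zeta_{j,t}),\ \hat x_k-x^*\big\rangle$$

does not depend on $t$. Since $\sum_tc_{j,t}=0$, the leading term of (13) contributes exactly zero. The remainder contributes at most

$$2k^2V^{-1}\|e\|_2\,\|\hat x_k-x^*\|_2\le C\sigma^2V^{-1}T^{3/2}k^{-1/2}.$$

This proves (iii). ∎

## Appendix B. Proof of Lemma 2

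Fix $(a,b)$. Let $S$ be the sum of $u_{pq}$ over the inputs with $a_p=1$ or $b_q=1$. Let $\hat S$ be its conditional expectation given the messages of row relay $a$ and column relay $b$.

Revealing all remaining inputs to the output can only increase $\mathbb E\hat u_{ab}^2$. Those inputs are independent of $S$ and the two messages jointly. Therefore

$$\mathbb E\hat u_{ab}^2\le\Gamma-\mathbb E(S-\hat S)^2.\tag{14}$$

Put $W=-\sum_{p,q}a_pb_qu_{pq}$, so that $\mathbb EW^2=\Gamma$. Expanding $\mathbb E(S-\hat S-W/4)^2\ge0$ gives

$$\mathbb E(S-\hat S)^2\ge\tfrac12\mathbb E[SW]-\tfrac12\mathbb E[\hat SW]-\tfrac1{16}\Gamma.\tag{15}$$

We now average over $(a,b)$. For each input, the pair $(a_p,b_q)$ is uniform on $\{\pm1\}^2$. The coefficient of $\mathbb Eu_{pq}^2$ in $\mathbb E[SW]$ is $-1,1,1,0$ for the sign patterns $(+,+),(+,-),(-,+),(-,-)$, respectively. The average of $\mathbb E[SW]$ is therefore $\Gamma/4$.

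Since $\hat S$ is a function of $M$ and $\mathbb E\hat S^2\le\Gamma$,

$$|\mathbb E[\hat SW]|\le\sqrt\Gamma\,\big\|\langle a\otimes b,\ \mathbb E[u\mid M]\rangle\big\|_2.$$

The average of $(a\otimes b)(a\otimes b)^\intercal$ is the identity. By the Cauchy–Schwarz inequality, the average of $|\mathbb E[\hat SW]|$ is at most $(\Gamma\,\mathbb E\|\mathbb E[u\mid M]\|^2)^{1/2}$. Substituting these two averages into (15), and then into (14), proves the lemma. ∎
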